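# The Price of an Outlier in Online Learning by Ellipsoid Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many mistakes an ellipsoid method must pay for each example that violates the margin $\gamma$ of a linear classifier in $\mathbb R^d$. The bound stated by Yang, Jin and Ye (2009) charges order $1/\gamma$. For one ellipsoid, the answer is $(2+o(1))d$ when $d\to\infty$ and $\gamma d\to0$. An algorithm with $O(d^2)$ operations per trial attains this price. No deterministic learner with rank-one updates of bounded dilation does better, even if it tunes its coefficients from the entire history, provided it reads the current instance only through its score and ellipsoidal norm. We then pass this barrier with randomized nested ellipsoids. For every integer $1\le r\le d$, they pay $O(d/r)$ mistakes per outlier with high probability, and their additive term is $d^8(r\log(4/\gamma^2))^{O(r)}$. In particular, polynomially many real arithmetic operations per trial suffice for a price of $O(d\log\log(16d/\gamma)/\log d)$.

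## 1. Introduction

An online classifier predicts each label before seeing it and is judged by its number of mistakes $M$. Suppose that some unit vector classifies all but $k$ examples with margin $\gamma$. In a bound of the form $M\le Rk+M_0$, we call $R$ the *price of an outlier*. The Perceptron pays order $1/\gamma$. Restarting a cutting-plane learner (Maass & Turán, 1994; Vaidya, 1996) costs $O(d\log(d/\gamma))$. Weighted majority (Littlestone & Warmuth, 1994) pays a constant but takes exponential time. Even in batch learning, the classical polynomial-time guarantee tolerates only a fraction $O(\log d/d)$ of outliers (Kearns & Li, 1993), and constant approximation ratios are conditionally hard (Daniely, 2016).

Yang, Jin and Ye (2009) proposed to summarize the examples by an ellipsoid. Their first method, CELLIP, requires separable data. For their second, IELLIP, they state a hinge-loss bound whose price is again of order $1/\gamma$. We examine how far this can be improved from two directions. (I) *One ellipsoid.* Their form of update, with different coefficients, has price about $2d$ at every margin. We prove that the constant $2$ is optimal for small margins, within the class of deterministic learners of bounded dilation defined in Section 2.3. (II) *Many ellipsoids.* When each ellipsoid filters the examples for the next, $r$ levels reduce the price to $O(d/r)$. To our knowledge, this gives the first polynomial-time online learner with price $o(d)$ at every inverse-polynomial margin. At such margins it is within a factor $O(\log\log d)$ of the batch guarantee of Kearns and Li.

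Several ingredients come from earlier work. Space dilation is due to Shor (1977). Its combination with the Perceptron and with volume arguments was developed for feasible systems (Dunagan & Vempala, 2008; Dadush et al., 2020). The normalized update is an online analogue of the transform of Forster (2002), which Hardt and Moitra (2013) connected with outliers. Closest to our first algorithm, Cai et al. (2026) use a self-normalized rank-one update in inverse optimization, also bounding a squared correlation by a linear one. They control regret by the total size of the corruptions, and converting regret to mistakes costs a factor $1/\gamma$. We also use the tracking argument of Zinkevich (2003) and random Fourier features (Rahimi & Recht, 2007). Alternating Forster transforms with random Gaussian filters appears in the batch algorithm of Alman, Patel and Servedio (2026).

## 2. Ellipsoid Methods in the Presence of Outliers

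We begin with the geometry of the update. We then give the upper and lower bounds for one ellipsoid, and finally the nested method.

### 2.1. Introduction to the Rank-One Update

Examples $(x_t,y_t)$ satisfy $0<|x_t|\le1$ and $y_t=\pm1$. Put $z_t=y_tx_t$. Given a unit vector $u$ and $\gamma\in(0,1]$, example $t$ is an *outlier* if $u^\top z_t<\gamma$, and an *inlier* otherwise. Logarithms are natural. Running times count operations on real numbers, including elementary functions and Gaussian sampling.

Write the shape matrix as $P_t=(A_t^\top A_t)^{-1}$, with $A_1=I$. For a *dilation* $c_t\ge0$, define

$$\sigma_t=\sqrt{z_t^\top P_tz_t},\qquad \zeta_t=A_t^{-\top}z_t/\sigma_t,\qquad A_{t+1}=(I+c_t\zeta_t\zeta_t^\top)^{1/2}A_t. \tag{1}$$

Thus $|\zeta_t|=1$ and $P_{t+1}^{-1}=P_t^{-1}+c_tx_tx_t^\top/\sigma_t^2$. Up to a scalar factor, this is the matrix update of IELLIP. We follow the comparator through

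$$V_t=|A_tu|^2,\qquad v_t=\frac{A_tu}{\sqrt{V_t}},\qquad s_t=v_t^\top\zeta_t=\frac{u^\top z_t}{\sigma_t\sqrt{V_t}}\in[-1,1].$$

Only outliers can have $s_t<0$. Moreover,

$$V_{t+1}=V_t(1+c_ts_t^2),\qquad |v_{t+1}-v_t|\le c_t|s_t|/2. \tag{2}$$

For the inequality, observe that $v_{t+1}$ is the projection of $v_t+(\sqrt{1+c_t}-1)s_t\zeta_t$ onto the unit ball.

The next lemma says that $s_t^2$ cannot average much less than $1/d$ for long.

**Lemma 1.** *Let $c_t=c\,\omega_t$, where $c>0$ and $\omega_t\in[0,1]$. For $0<\varepsilon<1$ and every finite sequence of examples,*

$$\frac{1-\varepsilon}{1+c}\sum_{\text{inliers}}\omega_t\le d\sum_t\omega_ts_t^2+\frac dc\log\frac{2}{\varepsilon\gamma^2}.$$

*Proof.* Let $V$ be the final value of $V_t$, and set $\lambda=\varepsilon\gamma^2/V$. An inlier has $\sigma_t^2\ge\gamma^2/V$. Since $P_{t+1}=P_t-\frac{c_t}{1+c_t}P_tz_tz_t^\top P_t/\sigma_t^2$,

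$$\frac{\det(P_{t+1}+\lambda I)}{\det(P_t+\lambda I)}=1-\frac{c_t}{1+c_t}\cdot\frac{z_t^\top P_t(P_t+\lambda I)^{-1}P_tz_t}{\sigma_t^2}.$$

This ratio is always at most $1$. For an inlier it is at most $1-(1-\varepsilon)c_t/(1+c)$, because $P(P+\lambda I)^{-1}P\succeq P-\lambda I$. The product of all the ratios is at least $(\lambda/2)^d$. Take logarithms and use $\log V\le c\sum_t\omega_ts_t^2$. □

### 2.2. A Robust Ellipsoid Method (RELLIP)

Algorithm 1 runs a projected Perceptron in the coordinates of the current ellipsoid. It needs neither $\gamma$ nor $k$. Since $A_t^{-1}$ changes by a rank-one matrix, each trial takes $O(d^2)$ operations.

**Algorithm 1** The robust ellipsoid method (RELLIP)

> INPUT: $0<\varepsilon\le1/10$
>
> INITIALIZE: $A=I$, $\bar w=0$, $\eta=\varepsilon/d$, $c=\varepsilon^2/d$
>
> For each instance $x$:
> 1. Predict $\operatorname{sign}(w^\top x)$, where $w=A^{-1}\bar w$, and receive $y$.
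> 2. On a mistake, compute $\zeta$ and update $A$ by (1) with dilation $c$. Replace $\bar w$ by the projection of $\bar w+\eta\zeta$ onto the unit ball.

**Theorem 1.** *For every unit vector $u$ and every $\gamma\in(0,1]$, if there are $k$ outliers, then Algorithm 1 satisfies*

$$(1-3\varepsilon)M\le(2d+1)k+\frac{2d^2}{\varepsilon^2}\log\frac2{\varepsilon\gamma^2}.$$

Appendix A contains the proof.

### 2.3. A Lower Bound for One Ellipsoid

A *one-ellipsoid learner with dilation bound $C$* starts from $w_1=0$ and a positive multiple $P_1$ of the identity. Its updates have the form

$$w_{t+1}=a_tw_t+b_tP_tz_t,\qquad P_{t+1}^{-1}=a_t'\Big(P_t^{-1}+c_t\frac{x_tx_t^\top}{x_t^\top P_tx_t}\Big), \tag{3}$$

with $a_t,b_t\in\mathbb R$, $a_t'>0$ and $0\le c_t\le C$. Its prediction is any deterministic function of all earlier examples and the two numbers $w_t^\top x_t$ and $x_t^\top P_tx_t$. Its coefficients are any deterministic functions of the same information and $y_t$. These functions may depend on $d$, $\gamma$ and the horizon, and may use unlimited time and memory.

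The class contains the central-cut ellipsoid method, IELLIP with its parameter $c<1$, and Algorithm 1. It also contains every update in Theorem 1 of Yang et al. whose axis ratio is bounded.

**Theorem 2.** *For $0<\varepsilon\le1/100$ and $C\ge1$ there is $d_0$ with the following property. Let $d\ge d_0$ and $\gamma\le\varepsilon^3/(11C^2d)$. For every one-ellipsoid learner with dilation bound $C$ and every $T\ge2$, there are $T$ examples on all of which it errs, although some unit vector has only*

$$k\le(1+15\varepsilon)\frac{T}{2d}+O(\varepsilon^{-1}\log T)$$

*outliers. Its price is therefore at least $2d/(1+15\varepsilon)$, whatever the additive term.*

The idea is visible when the updates are small. Most examples are almost orthogonal to $v_t$ and dilate the other directions evenly. About one in $d$ is nearly parallel to $v_t$, so that this direction does not stand out in the matrix. Half of these must carry the wrong label to keep the center from approaching $u$. Appendix B carries this out against arbitrary adaptive coefficients.

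### 2.4. The Nested Ellipsoid Method (NELLIP)

By Lemma 1, some examples are correlated with $v_t$. If they are mainly inliers, the correlation helps prediction. Otherwise a random filter has a fair chance of reducing the outlier fraction by $\Omega(1/d)$, and a new ellipsoid can work on the filtered examples.

Fix an integer $1\le r\le d$ and set

$$\kappa=\tfrac1{4000},\quad \Lambda=\log\tfrac4{\gamma^2},\quad B=\lceil6r^3\Lambda\rceil,\quad E=\tfrac{40d^2}{\kappa},\quad \theta=\tfrac{\kappa e^{-r/2}}{6d},$$

$$\rho=\frac{\theta^2}{r(9rB)^rB^{2r+1}E^3},\qquad K=\lfloor3/\rho\rfloor+1,\qquad m_i=K/B^i.$$

Then $K=d^8(r\Lambda)^{O(r)}$ and $m_r\ge E$.

Consider instances $x_1,\dots,x_K$. A *node at level $i$* is a sequence of weights $\omega_t\in[0,1]$, and its *mass* is their sum. The node runs its own copy of (1), with $c_t=(30dr\Lambda/m_i)\,\omega_t$. Write $\hat x_t=A_t^{-\top}x_t/\sigma_t$, so that $\zeta_t=y_t\hat x_t$. The *block* and the *segment* of trial $t$ are numbered, respectively,

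$$\Big\lfloor\frac1{m_{i+1}}\sum_{j<t}\omega_j\Big\rfloor\qquad\text{and}\qquad\Big\lfloor\frac E{m_{i+1}}\sum_{j<t}\omega_j\Big\rfloor.$$

For a block number $b$ and a vector $g\in\mathbb R^d$, the *child* at level $i+1$ has weights

$$\omega_t'=\omega_t\,\mathbf 1[t\in\text{block }b]\,\frac{1-\cos(g^\top\hat x_t)}4. \tag{4}$$

A *random feature* is generated by the following independent choices.

1. Choose $j$ uniformly from $\{0,\dots,r-1\}$.
2. Start from $\omega\equiv1$ at level $0$ and move to a child $j$ times, each time with $b$ uniform in $\{0,\dots,B-1\}$ and $g\sim N(0,I)$.
3. At the node reached, choose a segment $J$ with number uniform in $\{0,\dots,BE-1\}$, and a new $g\sim N(0,I)$. Set $h_t=\omega_t\mathbf 1[t\in J]\sin(g^\top\hat x_t)$.

The value $h_t\in[-1,1]$ depends only on these choices and on $x_1,\dots,x_t$. It uses no labels.

**Lemma 2.** *If $K$ examples contain at most $\kappa rK/d$ outliers for some unit vector, then $\mathbb E\big(\sum_ty_th_t\big)^2\ge\rho K^2$.*

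Algorithm 2 is a Perceptron on these features.

**Algorithm 2** The nested ellipsoid method (NELLIP)

> INPUT: $\gamma$, $r$, and a failure probability $\delta\in(0,1)$
>
> INITIALIZE: an empty list of examples
>
> At trial $\tau$, with list $(x_1,y_1),\dots,(x_{t-1},y_{t-1})$:
> 1. Receive an instance and call it $x_t$.
> 2. Average $h_t\sum_{j<t}y_jh_j$ over $\lceil2K^2\log(4\tau^2/\delta)\rceil$ fresh random features, and predict the sign.
> 3. On a mistake, append the example to the list. Empty the list when its length reaches $K$.

**Theorem 3.** *Let $1\le r\le d$. Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 2 satisfies*

$$M\le\frac{4000\,d}{r}\,k+K$$

*at all times and for all unit vectors $u$, where $k$ counts the outliers of $u$ at the input margin $\gamma$. Trial $\tau$ takes $O(rd^2K^3\log(2\tau/\delta))$ operations.*

Appendix C proves Lemma 2 and Theorem 3. Choosing $r=\lceil\log d/\log\log(16d/\gamma)\rceil$, or $r=\lceil4000/\varepsilon\rceil$, gives the following.

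**Corollary 4.** *For $d\ge2$, Algorithm 2 attains price*

$$O\Big(\frac{d\log\log(16d/\gamma)}{\log d}\Big)$$

*with additive term $\operatorname{poly}(d,\Lambda)$ and $\operatorname{poly}(d,\Lambda)\log(2\tau/\delta)$ operations at trial $\tau$. For each fixed $\varepsilon>0$ and all $d\ge\lceil4000/\varepsilon\rceil$, it attains price $\varepsilon d$ at every margin, with polynomials whose degree depends on $\varepsilon$.*

## 3. Evaluation

Our evaluation compares worst-case guarantees, and we report no experiments. The constants of Algorithm 2 are far too large for practical use.

Two standard arguments locate the best price among deterministic learners that commit to a halfspace before each trial. First, let the vectors $z$ range over the $d+1$ unit vertices of a regular simplex. Every halfspace can be made to err on one of them, while the negative of the least used vertex has margin $1/d$ on all the others. The price is thus at least $d+1$ when $\gamma\le1/d$. Second, put weights on a $\gamma/2$-net of the sphere and predict with a centerpoint. Each mistake is then shared by a $1/(d+1)$ fraction of the weight, and multiplying those weights by $1-\varepsilon$ gives price $(1+O(\varepsilon))(d+1)$. Alon, Moran and Moran (2026) use a related argument for rankings.

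*Table 1.* Price of an outlier. "Polynomial" refers to $d$ and $\log(1/\gamma)$.

| Learner | Price | Work per trial |
|---|---|---|
| Perceptron | $O(1/\gamma)$ | $O(d)$ |
| IELLIP, as stated by Yang et al. | $O(1/\gamma)$ | $O(d^2)$ |
| Restarted cutting planes | $O(d\log(d/\gamma))$ | polynomial |
| **RELLIP** | $(1+\varepsilon)(2d+1)$ | $O(d^2)$ |
| Weighted centerpoint | $(1+\varepsilon)(d+1)$ | at least exponential |
| **NELLIP** | $O(d\log\log(16d/\gamma)/\log d)$ | polynomial, times $\log(2\tau/\delta)$ |
| Weighted majority | $2+\varepsilon$ | exponential |

Theorem 2 therefore separates one-ellipsoid learners from general halfspace predictors by an asymptotic factor of two. Theorem 3 passes both barriers in polynomial time. For comparison, the direct route to price $d/r$ is to vote over subsampled cutting-plane learners, following Kearns and Li. A copy then needs all of its $O(d\log(d/\gamma))$ updates to be clean, which calls for $(d/\gamma)^{O(r)}$ copies. Nesting replaces the base $d/\gamma$ by $r\Lambda$.

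## 4. Conclusion

The update of Yang, Jin and Ye can be made robust at a price independent of the margin. Within the class (3), for large $d$ and $\gamma=o(1/d)$, the best price is asymptotically $2d$. Nested ellipsoids improve it by an unbounded factor in polynomial time whenever $\log(1/\gamma)=d^{o(1)}$. Our lower bound does not cover randomized learners or unbounded dilations. We also leave open whether price $O(d/\log d)$ is attainable in polynomial time at every margin.

## Appendix A: Proof of Theorem 1

Index only the mistakes, so that $\bar w_t^\top\zeta_t\le0$. Since projection is nonexpansive,

$$|\bar w_{t+1}-v_t|^2\le|\bar w_t-v_t|^2-2\eta s_t+\eta^2.$$

Replacing $v_t$ by $v_{t+1}$ on the left adds $2\bar w_{t+1}^\top(v_t-v_{t+1})\le c|s_t|$, by (2). Put $S=\sum_t|s_t|$. Summing gives $2\eta\sum_ts_t\le1+\eta^2M+cS$. As $\sum_ts_t\ge S-2k$, we obtain

$$(1-\varepsilon/2)\,dS\le2dk+\frac{d^2}{2\varepsilon}+\frac{\varepsilon M}2.$$

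Apply Lemma 1 with $\omega\equiv1$, use $s_t^2\le|s_t|$, and multiply by $1-\varepsilon/2$. Since $(1-\varepsilon)(1-\varepsilon/2)/(1+c)\ge1-2\varepsilon$,

$$(1-2\varepsilon)(M-k)\le2dk+\frac{d^2}{2\varepsilon}+\frac{\varepsilon M}2+\frac{d^2}{\varepsilon^2}\log\frac2{\varepsilon\gamma^2}.$$

Rearranging proves the theorem. □

## Appendix B: Proof of Theorem 2

The scalar factors in (3) are known from the history and can be absorbed into the learner's functions. We may therefore assume that $P_1=I$ and that $P_t$ follows (1). Fix any unit vector $u$, and put $m=d-2$ and $L=11C^2/\varepsilon$. We omit the trial index and use primes for updated quantities. Define

$$\ell=\frac{A^\top v}{\sqrt V},\qquad N=\frac{(I-vv^\top)A}{\sqrt V},\qquad F=\|N\|_{\mathrm F}^2.$$

Then $u^\top\ell=1$, $Nu=0$, and $N$ maps $u^\perp$ bijectively onto $v^\perp$. Initially $\ell=u$ and $N=I-uu^\top$. We also maintain a unit vector $e$ whose span contains $Aw$, initially any $e\perp u$. Put $\mu=e^\top v$. We will show that $|\mu|\le\varepsilon/3$ throughout.

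**Step 1: The form of an example.** The adversary will choose a unit vector $\zeta\perp e$, with $s=v^\top\zeta$, and use

$$z=\frac{A^\top\zeta}{L\sqrt V}=\frac{s\ell+N^\top\zeta}{L}. \tag{5}$$

For every such choice, $w^\top z=0$ and $z^\top Pz=1/(L^2V)$. The prediction is thus known before $\zeta$ is chosen. The adversary takes the opposite label $y$ and presents $x=yz$, so the coefficients in (3) are also known in advance. The margin of this example is $u^\top z=s/L$.

We have $A'w'=aAw+b\sigma\sqrt{1+c}\,\zeta$. Hence we can take $e'=e\cos\alpha+\zeta\sin\alpha$, for an angle $\alpha\in[-\pi/2,\pi/2]$ that does not depend on $\zeta$. If $w'=0$, take $\alpha=0$. With $\beta=\sqrt{1+c}\sin\alpha$ and $D=1+cs^2$,

$$\mu'=\lambda\mu+\frac{\beta s}{\sqrt D},\qquad\text{where }\lambda=\frac{\cos\alpha}{\sqrt D}\in[0,1]. \tag{6}$$

Given $|s|\le1-\varepsilon$, construct $\zeta$ as follows. Write $e=\mu v+\sqrt{1-\mu^2}\,e_\perp$. In $v^\perp$, take the plane spanned by the two left singular vectors of $N$ with smallest singular values. Choose a unit vector $\xi\perp e_\perp$ in this plane, with its sign such that $s\,\ell^\top N^\top\xi\le0$. Set

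$$\zeta=sv-\frac{s\mu}{\sqrt{1-\mu^2}}\,e_\perp+\sqrt{1-\frac{s^2}{1-\mu^2}}\;\xi. \tag{7}$$

When $|\mu|\le\varepsilon/3$, this is a well-defined unit vector orthogonal to $e$.

**Step 2: The choice of $s$.** Put

$$\beta_0=\frac{\varepsilon^2}{60},\qquad s_*=\frac{\varepsilon\beta_0}{12(1+C)},\qquad n=\lfloor(1-7\varepsilon)m\rfloor,\qquad n'=\lceil m/\varepsilon\rceil.$$

There are three types of trial.

- *Type I:* $|\beta|>\beta_0$. Use $s=s_*$.
- *Type II:* $|\beta|\le\beta_0$ and $c>\varepsilon$. Use $s=1-\varepsilon$.
- *Type III:* $|\beta|\le\beta_0$ and $c\le\varepsilon$. Use the schedule below.

Sort the type III trials in two ways. Those with $c>1/T$ are divided into *$c$-classes* by the grid $\varepsilon(1+\varepsilon)^{-i}$, $i\ge0$. Those with $|\beta|>\beta_0/T$ are divided into *$\beta$-classes* by the sign of $\beta$ and the position of $|\beta|$ in the grid $\beta_0(1+\varepsilon)^{-i}$. Those with $|\beta|\le\beta_0/T$ form one extra $\beta$-class. There are $O(\varepsilon^{-1}\log T)$ classes in all.

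The *balance* of a $\beta$-class is the sum of $\vartheta_ts_t$ over its trials so far. Here $\vartheta_t=|\beta_t|/(\bar\beta\sqrt{D_t})$, where $\bar\beta$ is the upper grid point of the class. In the extra class, $\vartheta_t=1$. In all cases $\vartheta_t\in[1-2\varepsilon,1]$.

A trial is *marked* if its position in its $c$-class is $1$ modulo $n$, or its position in its $\beta$-class is $1$ modulo $n'$. An unmarked trial uses $s=\varepsilon/n'$. A marked trial uses $s=-(1-\varepsilon)$ if the balance of its $\beta$-class is positive, and $s=1-\varepsilon$ otherwise.

Each $\beta$-class begins with a marked trial, and each run of unmarked trials adds at most $\varepsilon$ to its balance. By induction, the balance lies in $[-1,1]$ after every marked trial, and in $[-1,2]$ always.

**Step 3: The center stays almost orthogonal to $v$.** Unrolling (6) gives

$$\mu_{t+1}=\sum_{j\le t}\frac{\beta_js_j}{\sqrt{D_j}}\prod_{j<i\le t}\lambda_i.$$

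In type I, $1-\lambda\ge\frac12\sin^2\alpha\ge|\beta|\beta_0/(2+2C)$. In type II, $1-\lambda\ge\varepsilon/3$. In both cases $|\beta s|\le(\varepsilon/6)(1-\lambda)$, so these trials contribute at most $\varepsilon/6$ in absolute value, by telescoping.

Within a regular $\beta$-class, the terms $\beta_js_j/\sqrt{D_j}$ sum to at most $3\bar\beta$ in absolute value over any interval of time. The products of the $\lambda_i$ lie in $[0,1]$ and are nondecreasing in $j$. Summation by parts therefore bounds the contribution of the class by $3\bar\beta$. The extra class contributes at most $\beta_0$. The total for type III is at most $6\beta_0(1+\varepsilon)/\varepsilon+\beta_0\le\varepsilon/6$. Thus $|\mu_{t+1}|\le\varepsilon/3$, and the construction can continue.

**Step 4: The instances have norm at most one.** Put $\nu=N^\top\zeta$. From (1) and the identity $A^\top A/V=\ell\ell^\top+N^\top N$, we get

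$$\ell'=\ell+\frac{cs}D\nu,\qquad N'^\top N'=\frac1D\Big(N^\top N+\frac cD\nu\nu^\top\Big). \tag{8}$$

Write $\nu=\nu_1+\nu_2$ according to the last two terms of (7). Then $|\nu_1|\le\varepsilon|s|\,\|N\|/2$ and $|\nu_2|^2\le F/m$. Moreover, $\nu_2$ lies in an invariant plane of $N^\top N$ whose eigenvalues are at most $F/m$.

It follows that

$$|\nu|^2\le(1+\varepsilon)|\nu_2|^2+(1+1/\varepsilon)|\nu_1|^2\le F\Big(\frac{1+\varepsilon}m+\varepsilon s^2\Big).$$

Taking traces in (8) and using $cs^2/D\le\log D$, we obtain

$$\log(F'/F)\le(1+\varepsilon)c/m-(1-\varepsilon)\log D. \tag{9}$$

We claim that, over every initial sequence of trials,

$$(1+\varepsilon)\sum c/m\le1+(1-2\varepsilon)\sum\log D. \tag{10}$$

In types I and II, $\log D\ge cs_*^2/(1+C)\ge2c/m$ once $d_0$ is large. The type III trials with $c\le1/T$ contribute at most $1$ to the left side. Split each $c$-class into consecutive groups of $n$ trials, the last possibly incomplete. A group begins with a marked trial, say of dilation $c^*$, for which $\log D\ge c^*(1-\varepsilon)^2/(1+\varepsilon)$. The dilations in the group sum to at most $n(1+\varepsilon)c^*$. Since $n/m\le(1-2\varepsilon)(1-\varepsilon)^2(1+\varepsilon)^{-3}$, the claim follows.

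Together, (9) and (10) give $F\le3mV^{-\varepsilon}$ for large $d$. Next, insert $\nu\nu^\top\preceq2\nu_1\nu_1^\top+2\nu_2\nu_2^\top$ in (8) and use the invariant plane. This yields

$$\|N'\|^2\le\max\{\|N\|^2,\,3CF/m\}\,\frac{1+\varepsilon\log D}{D}\le\max\{\|N\|^2,\,3CF/m\}\,D^{-\varepsilon}.$$

By induction, $\|N\|^2\le9CV^{-\varepsilon}$.

Finally, $s\,\ell^\top\nu_2\le0$ and $|\ell|\ge1$, so (8) implies

$$|\ell'|-|\ell|\le\frac{cs^2}{D}\Big(\frac C2\|N\|^2+\frac\varepsilon2\|N\|\Big)\le5C^2\Big(1-\frac V{V'}\Big)V^{-\varepsilon/2}\le\frac{10C^2}\varepsilon\big(V^{-\varepsilon/2}-V'^{-\varepsilon/2}\big).$$

The last step uses the concavity of $x^{\varepsilon/2}$. Hence $|\ell|\le1+10C^2/\varepsilon$, and (5) gives $|z|\le(|\ell|+3\sqrt C)/L\le1$.

**Step 5: Counting the outliers.** For large $d$, every positive value of $s$ is at least $\varepsilon^2/d$, and so gives margin at least $\varepsilon^2/(dL)\ge\gamma$. The outliers are therefore the marked trials with $s<0$.

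Suppose that a $\beta$-class has $q$ marked trials, of which $q_-$ have $s<0$. Its final balance is at least $-1$, so

$$-1\le(1-\varepsilon)(q-q_-)-(1-2\varepsilon)(1-\varepsilon)q_-+\varepsilon q.$$

Thus $q_-\le(q+1)/(2(1-\varepsilon)^2)$. There are at most $T/n+T/n'+O(\varepsilon^{-1}\log T)$ marked trials in all. Summing over the classes gives the stated bound on $k$ for $d\ge d_0$. □

## Appendix C: Proofs of Lemma 2 and Theorem 3

We first construct an odd function that behaves like $s|s|$ and can be detected by the features.

**Lemma 3.** *For $r\ge1$ there is an odd, $2$-Lipschitz function $\varphi$ such that*

$$\max\{s^2/2,\ 2s/\sqrt r\}\le\varphi(s)\le\min\{2s^2+1/r,\ 2\}\qquad(0\le s\le1).$$

*For each unit vector $v$ there is a function $\psi_v$ of $g\sim N(0,I)$, with $\|\psi_v\|_{L^2}\le3e^{r/2}$, such that $\varphi(v^\top\zeta)=\mathbb E[\psi_v(g)\sin(g^\top\zeta)]$ for all unit vectors $\zeta$.*

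*Proof.* Define

$$\varphi(s)=\frac{2s}{\sqrt r}+\int_1^{\sqrt r}\frac{as-\sin(as)}{a^3}\,da.$$

Its derivative lies in $[2/\sqrt r,2]$. For $0<s\le1$, the same integral over $[1,\infty)$ equals $s^2\int_s^\infty(b-\sin b)b^{-3}db$, which lies between $s^2/2$ and $\pi s^2/4$. The part beyond $\sqrt r$ lies in $[0,2s/\sqrt r]$. Hence $s^2/2\le\varphi(s)\le s^2+2s/\sqrt r$, and the stated bounds follow.

Shifting the Gaussian gives

$$\mathbb E\big[e^{ag^\top v-a^2/2}\sin(g^\top\zeta)\big]=e^{-1/2}\sin(av^\top\zeta).$$

Differentiating at $a=0$ gives $\mathbb E[(g^\top v)\sin(g^\top\zeta)]=e^{-1/2}v^\top\zeta$. We may therefore take

$$\psi_v(g)=e^{1/2}\Big[(1+r^{-1/2})\,g^\top v-\int_1^{\sqrt r}e^{ag^\top v-a^2/2}a^{-3}da\Big].$$

Its norm is at most $e^{1/2}(2+e^{r/2}/2)\le3e^{r/2}$. □

Fix the $K$ examples and the vector $u$. Put $p_i=\kappa(r-i)/d$. Call a node at level $i$ *good* if its mass lies in $[m_i/(6r),m_i]$ and outliers carry at most a fraction $p_i$ of it. For a segment $J$, write $Y_J(g)=\sum_{t\in J}\omega_t\sin(g^\top\zeta_t)$.

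**Lemma 4.** *At a good node of level $i\le r-1$, at least one of the following holds.*

*(a) Some segment has $\|Y_J\|_{L^2}\ge\theta m_{i+1}/E$.*

*(b) We have $i<r-1$, and for some block the child (4) is good with probability at least $1/(9r)$ over $g$.*

*Proof.* Suppose that (a) fails. Let $W$ be the mass of the node, and write

$$n=m_{i+1},\qquad p=p_i,\qquad c=30dr\Lambda/m_i,\qquad \Delta=\kappa n/d.$$

The choice of parameters gives

$$W\ge n\ge E,\qquad cn\le5d/r^2,\qquad c\le1/10,\qquad p\le\kappa,\qquad pn\le r\Delta.$$

Each block has mass at most $2n$ and consists of at most $E$ segments, each of mass at most $2n/E$. At most $2W/n$ blocks have positive mass, and their numbers lie in $\{0,\dots,B-1\}$. Lemma 1 with $\varepsilon=1/2$ gives $0.45W\le d\sum_t\omega_ts_t^2+W/5$, that is,

$$\sum_t\omega_ts_t^2\ge\frac W{4d}. \tag{11}$$

**Step 1: Outliers account for the correlation.** Let $v$ be the value of $v_t$ at the start of a segment $J$. Lemma 3 and the Cauchy–Schwarz inequality give

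$$\sum_{t\in J}\omega_t\varphi(v^\top\zeta_t)\le3e^{r/2}\,\frac{\theta n}{E}=\frac\Delta{2E}.$$

By (2), $|v_t-v|\le cn/E$ on $J$. Replacing $v^\top\zeta_t$ by $s_t$ therefore changes the sum by at most $4cn^2/E^2\le\Delta/(2E)$. Consequently $\sum\omega_t\varphi(s_t)\le\Delta$ on each block. Since $\varphi$ is odd and only outliers have $s_t<0$, each block satisfies

$$\sum\omega_t\varphi(|s_t|)\le\Delta+2\sum_{\text{outliers}}\omega_t\varphi(|s_t|).$$

For a given block, let $W_b$ be its mass and $o$ its outlier mass. Let $Q=\sum\omega_ts_t^2$ over the block, and let $Q_{\rm out}$ be the part of $Q$ due to outliers. The bounds of Lemma 3 yield

$$Q\le2\Delta+8Q_{\rm out}+\frac{4o}r,\qquad Q\le2\Delta+8o,\qquad \sum\omega_t|s_t|\le\frac{\sqrt r}2(\Delta+4o). \tag{12}$$

**Step 2: Choosing a block.** Give each block of positive mass the score

$$Z=pW_b-o+Q/50-6\Delta.$$

The terms $pW_b-o$ have a nonnegative sum, because the node is good. By (11), the average of $Q/50$ over these blocks is at least $n/(400d)=10\Delta$. We can thus fix a block with $Z\ge4\Delta$.

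This block has $o<4r\Delta$. Otherwise $pW_b\le o/2$, and the second inequality in (12) would give $Z<0$. Let $v$ now be the value of $v_t$ at the start of this block. By (2) and the third inequality in (12), throughout the block,

$$|v_t-v|\le\tfrac{17}4\,c\,r^{3/2}\Delta\le1/\sqrt r. \tag{13}$$

**Step 3: Filtering.** For the analysis, draw $g$ from $\pi=N(0,I-vv^\top/2)$. Then

$$\mathbb E_\pi\frac{1-\cos(g^\top\zeta_t)}4=f(1-\chi_t),\qquad f=\frac{1-e^{-1/2}}4,\qquad \chi_t=\frac{e^{(v^\top\zeta_t)^2/4}-1}{e^{1/2}-1}.$$

Here $(v^\top\zeta_t)^2/3\le\chi_t\le(v^\top\zeta_t)^2/2$. With (13), this gives

$$\frac{s_t^2}6-\frac1{3r}\le\chi_t\le s_t^2+\frac1r.$$

For the child of the chosen block, put $X=p_{i+1}\sum_t\omega_t'-\sum_{\text{outliers}}\omega_t'$. Since $p_{i+1}=p-\kappa/d$,

$$\frac{\mathbb E_\pi X}f\ge pW_b-2\Delta-p\Big(Q+\frac{2n}r\Big)-o+\frac{Q_{\rm out}}6-\frac o{3r}.$$

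We have $p(Q+2n/r)\le\kappa Q+2\Delta$. By (12) and $o<4r\Delta$, the last two terms sum to at least $Q/48-2\Delta$. As $1/48-\kappa\ge1/50$, we conclude that $\mathbb E_\pi X\ge fZ\ge\Delta/3$.

The child always has mass at most $n$, so $X\le r\Delta$. Hence $X\ge\Delta/6$ with $\pi$-probability at least $1/(6r)$. The density of $\pi$ with respect to $N(0,I)$ is at most $\sqrt2$, so this event has probability at least $1/(9r)$ under $N(0,I)$.

On this event $p_{i+1}>0$, which means $i<r-1$. The outlier fraction of the child is below $p_{i+1}$, and its mass is at least $\Delta/(6p_{i+1})\ge n/(6r)$. The child is therefore good. □

**Proof of Lemma 2.** The root is good by hypothesis. For a node at level $i$, let $\Phi$ be the sum, over target levels $j=i,\dots,r-1$, of $\mathbb E\,Y_J(g)^2$ when the random construction continues from this node to level $j$.

In case (a) of Lemma 4, the term $j=i$ alone gives $\Phi\ge(BE)^{-1}(\theta m_r/E)^2$. In case (b), a random child is good with probability at least $1/(9rB)$. Backward induction on $i$ shows that every good node satisfies

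$$\Phi\ge(9rB)^{-(r-1-i)}(BE)^{-1}(\theta m_r/E)^2.$$

The sine is odd, so $\sum_ty_th_t=Y_J(g)$. The target level is uniform, so $\mathbb E(\sum_ty_th_t)^2=\Phi(\text{root})/r\ge\rho K^2$. □

**Proof of Theorem 3.** The quantities averaged in Algorithm 2 lie in $[-K,K]$. Conditionally on the past and the current instance, Hoeffding's inequality shows that the average at trial $\tau$ is within $1$ of its mean, except with probability $\delta/(2\tau^2)$. With probability at least $1-\delta$, this holds at every trial.

On that event, each mistake satisfies $y_t\,\mathbb E[h_t\sum_{j<t}y_jh_j]\le1$. Appending it to the list therefore increases $\mathbb E(\sum_jy_jh_j)^2$ by at most $3$. For a completed list, this expectation is at most $3K<\rho K^2$.

By Lemma 2, every completed list contains more than $\kappa rK/d$ outliers for every $u$. Thus at most $dk/(\kappa rK)$ lists are completed, and $M\le dk/(\kappa r)+K$.

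Evaluating one feature runs at most $r$ ellipsoids through at most $K$ instances, which takes $O(rKd^2)$ operations. Multiplying by the number of sampled features gives the running time. □
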